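\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\M{{\mathcal{M}}}
\def\I{{\mathcal{I}}}
\def\T{{\mathcal{T}}}
\def\cS{{\mathcal{S}}}
\def\cD{{\mathcal{D}}}
\def\Y{{\mathcal{Y}}}
\def\Z{{\mathcal{Z}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\sf Sharp thresholds for varying stepsizes in the\\ proximal-proximal gradient algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pong's proximal-proximal gradient algorithm uses constant stepsizes to minimize the sum of a smooth convex function and a convex function composed with an affine map. We study how far its convergence theorem extends, in finite dimensions, to stepsizes that only tend to admissible limits. We show that the whole sequence converges to a solution if the stepsizes at iteration $t$ are within $O(1/\sqrt t)$ of their limits. Such deviations need not have bounded variation and need not be square summable. This rate is exact: for every positive nonincreasing sequence $\{\delta_t\}$ that is not $O(1/\sqrt t)$, we construct a problem in two variables, and stepsizes within $\delta_t$ of their limits, for which the iterates are bounded but do not converge. When the primal-dual solution is unique, the threshold moves to $\sqrt{\log t/t}$. A sufficiently small multiple of this rate guarantees convergence, while a large multiple can drive the iterates to infinity.
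\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{prob}
  \min_z\ h(z)+P(\M z-b).
\end{equation}
Here $\M:\Z\to\Y$ is a nonzero linear map between finite dimensional Hilbert spaces, $b\in\Y$, the function $h$ is convex with an $L$-Lipschitz gradient ($L>0$), and $P$ is proper, closed and convex. As in \cite{Pong13}, every instance of \eqref{prob} is required to have an optimal solution and to satisfy
\begin{equation}\label{CQ}
  ({\rm Range}(\M)-b)\cap{\rm ri}({\rm dom}\,P)\neq\emptyset.
\end{equation}

The proximal-proximal gradient (PPG) algorithm of Pong \cite{Pong13} solves \eqref{prob} with a primal stepsize $\gamma\beta$ and a dual stepsize $1/\tau$. For $\gamma=1$, the same iteration appears in \cite{CHZ13,DST15,LV11}. By \cite[Theorem~3]{Pong13}, the iterates converge to a solution when the three parameters are constant and
\begin{equation}\label{pongrange}
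  0<\beta<\tfrac2L,\qquad 0<\gamma<1+\min\left\{\tfrac12,\tfrac1{\beta L}-\tfrac12\right\},\qquad \tau\ge\beta\|\M\|^2 .
\end{equation}
With the choice $\tau=\beta\|\M\|^2$, increasing $\beta$ lengthens the primal step and shortens the dual step. A good value of $\beta$ is therefore hard to predict, and it is found by trial in \cite[Section~5]{Pong13}. One would like to adjust it while the algorithm runs.

For the proximal gradient algorithm, which is the case $\M=\I$, $\gamma=1$, $\tau=\beta$, this causes no difficulty: $\beta$ may vary arbitrarily in a compact subinterval of $(0,2/L)$. This goes back to Tseng's work on the alternating minimization algorithm \cite{Tse91}. Pong recalls Tseng's result in \cite[Section~3]{Pong13}, but keeps the parameters fixed once the extra proximal term is added.

For primal-dual methods, the ratio of the primal to the dual stepsize determines the norm in which the iterates approach the solution set. One way to vary the stepsizes is to keep this ratio fixed, as in the basic linesearch method of \cite{MP18}. Another is to require the relative increases of the norm to be summable. This is the hypothesis of the variable metric theory of Combettes and V\~u \cite{CV13,CV14}, and conditions of this kind underlie the adaptive methods in \cite{GLY15,HYW00,LT19}. For a scalar parameter in a compact subset of $(0,\infty)$, it amounts to bounded variation. It excludes, for example, the stepsizes $\beta_t=\beta(1+(-1)^t/(2t))$. We are not aware of earlier results that locate the point at which convergence actually fails.

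In this paper, we locate that point for parameters $(\beta_t,\gamma_t,\tau_t)$ that tend to an admissible limit, such as one satisfying \eqref{pongrange}. There are two thresholds.
\begin{enumerate}[(i)]
\item If the ratio $\theta_t:=\gamma_t\beta_t\tau_t$ is the sum of a sequence of bounded variation, a square summable sequence and a term $O(1/\sqrt t)$, then the iterates converge on every instance of \eqref{prob} (Theorem~\ref{thm:all}). No positive nonincreasing bound that fails to be $O(1/\sqrt t)$ can take the place of the last term, and bounded variation cannot be relaxed to any unbounded rate of growth of the variation (Theorem~\ref{thm:helix}).
\item If the primal-dual solution is unique, then the last term may be as large as $\epsilon_0\sqrt{\log t/t}$, where $\epsilon_0>0$ depends only on $\M$, $L$ and the limiting parameters (Theorem~\ref{thm:unique}). With a larger constant, the iterates can tend to infinity (Theorem~\ref{thm:relay}).
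\end{enumerate}
Both counterexamples have $\dim\Z=2$ and use $\gamma_t=1$ and $\tau_t=\beta_t\|\M\|^2$. In the convergence theorems, the terms of bounded variation and the square summable terms are handled by routine estimates. The remaining term needs a new argument, which uses the finite dimension of $\ker\M^*$.

Section~\ref{sec:mot} states the algorithm and describes the resonance that varying stepsizes can produce. We prove the convergence theorems in Section~\ref{sec:conv} and construct the counterexamples in Section~\ref{sec:sharp}. Section~\ref{sec:end} lists what remains open.

\subsection{Notations}

We write $\M^*$ for the adjoint of $\M$, $\I$ for the identity map, and $\|v\|_\cS^2:=\ip{v}{\cS v}$ for a positive semidefinite map $\cS$. The conjugate of $P$ is $P^*$, and ${\rm prox}_f(v)$ is the minimizer of $f+\frac12\|\cdot-v\|^2$. We put $s_+:=\max\{s,0\}$, and $\log$ is the natural logarithm. The operator
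\[
  \Phi(z,y):=\big(\nabla h(z)+\M^*y,\ \partial P^*(y)+b-\M z\big)
\]
is maximal monotone. Its zero set $\Omega$ is the set of \emph{primal-dual solutions}. Our assumptions make $\Omega$ nonempty (see the proof of \cite[Theorem~3]{Pong13}), and $z$ solves \eqref{prob} whenever $(z,y)\in\Omega$.

The letters $c$ and $C$ denote positive constants that may change from line to line. In Section~\ref{sec:conv} they depend only on $\M$, $L$ and the limiting parameters. In the estimates of Sections~\ref{sec:mot} and \ref{sec:sharp} they are absolute, as are the constants implied by $O(\cdot)$ in expansions in $\omega$.

\section{Motivations}\label{sec:mot}

We study the following iteration. With constant parameters, it is the algorithm of \cite{Pong13}.

\vspace{.1in}
\noindent\fbox{\parbox{0.97\textwidth}{
\begin{description}
\item {\bf PPG algorithm with varying stepsizes}
\item[Step 0.] Choose $(z^0,y^0)\in\Z\times\Y$ and set $t=1$.
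\item[Step 1.] Choose $\beta_t,\gamma_t,\tau_t>0$, put $\T_t=\tau_t\I-\beta_t\M\M^*$, and compute
\[
\left\{
\begin{aligned}
 y^t&={\rm prox}_{\tau_t^{-1}P^*}\left(\frac{\T_ty^{t-1}-b+\M z^{t-1}-\beta_t\M\nabla h(z^{t-1})}{\tau_t}\right),\\
 z^t&=z^{t-1}-\gamma_t\beta_t\big(\nabla h(z^{t-1})+\M^*y^t\big).
\end{aligned}\right.
\]
\item[Step 2.] Increase $t$ by one and return to Step 1.
\end{description}}}
\vspace{.1in}

Put $x^t:=\nabla h(z^{t-1})$ and $r^t:=x^t+\M^*y^t$. By the optimality condition for the proximal mapping, Step~1 is equivalent to
\begin{equation}\label{opt}
  u^t:=\M(z^{t-1}-\beta_tr^t)-b+\T_t(y^{t-1}-y^t)\in\partial P^*(y^t),\qquad z^t=z^{t-1}-\gamma_t\beta_tr^t.
\end{equation}

To see what can go wrong, consider the special case
\begin{equation}\label{special}
  \Y=\Z\times\R^n,\qquad \M z=(z,0),\qquad h=0,\qquad b=0,\qquad \gamma_t=1,\qquad \tau_t=\beta_t .
\end{equation}
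Here $\|\M\|=1$, and $L$ can be any positive number. Writing $y^t=(v^t,w^t)$, we see that \eqref{opt} becomes
\begin{equation}\label{specialstep}
  z^t=z^{t-1}-\beta_tv^t,\qquad w^t=w^{t-1}-\beta_t^{-1}q^t,\qquad (v^t,w^t)\in\partial P(z^t,q^t),
\end{equation}
where the second equation defines $q^t$.

Let $K(z,w)$ be finite, convex in $z$ and concave in $w$. The operator $G_K:=\partial_zK\times\partial_w(-K)$ is maximal monotone \cite[Corollary~37.5.2]{Roc70}. Define
\begin{equation}\label{PfromK}
  P(z,q):=\sup_w\,\{K(z,w)+\ip qw\}.
\end{equation}
If $(v,q)\in G_K(z,w)$, then this supremum is attained at $w$, and hence $(v,w)\in\partial P(z,q)$. For this $P$, the points $X^t:=(z^t,w^t)$ are therefore given by
\begin{equation}\label{saddle}
  X^t=(\I+\cD_tG_K)^{-1}X^{t-1},\qquad \cD_t:={\rm diag}(\beta_t\I,\beta_t^{-1}\I).
\end{equation}
For scalar variables and $K=\omega zw$, this is a slow rotation. The next lemma describes how a stepsize $1+\varepsilon$ changes its amplitude. We identify $(z,w)\in\R^2$ with $z+{\rm i}w$.

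\begin{lemma}\label{lem:osc}
Let $\omega>0$ be smaller than a suitable absolute constant.
\begin{enumerate}[{\rm (i)}]
\item Let $|\varepsilon|\le\sqrt\omega$, and let $\zeta=z+{\rm i}w\ne0$ have argument $\phi$. Suppose that $\zeta^+=z^++{\rm i}w^+$ satisfies
\[
  z^+=z-(1+\varepsilon)(\omega w^++f),\qquad w^+=w+(1+\varepsilon)^{-1}(\omega z^++f'),
\]
where $|f|,|f'|\le20\omega^2(|\zeta|+|\zeta^+|)$. Then $\zeta^+\neq0$, and for a suitable argument $\phi^+$ of $\zeta^+$,
\begin{equation}\label{polar}
  \log|\zeta^+|-\log|\zeta|=-\varepsilon\omega\sin2\phi+O(\omega^2),\qquad \phi^+-\phi=\omega+O(\omega^{3/2}).
\end{equation}
\item Suppose that $\psi_t-\psi_{t-1}=\nu+O(\omega^{3/2})$, where $\omega\le|\nu|\le6\omega$. Then any sum of $N$ consecutive terms $\cos\psi_t$ is $O(\omega^{-1}+N\sqrt\omega)$. In particular, along $N$ consecutive steps as in {\rm (i)},
\begin{equation}\label{avg}
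  \sum\sin^22\phi_t\ge\frac{2N}5-\frac C\omega,\qquad \sum\cos^2\phi_t\ge\frac{2N}5-\frac C\omega .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The equations in (i) first give $\zeta^+=\zeta(1+O(\omega))$. Substituting this into their right-hand sides, and using $(1+\varepsilon)^{-1}=1-\varepsilon+O(\omega)$, we get
\[
  \zeta^+=\zeta+{\rm i}\omega\zeta-{\rm i}\varepsilon\omega\bar\zeta+O(\omega^2|\zeta|).
\]
Divide by $\zeta$ and take logarithms to obtain \eqref{polar}. For (ii), sum the relation $(e^{{\rm i}\nu}-1)e^{{\rm i}\psi_{t-1}}=e^{{\rm i}\psi_t}-e^{{\rm i}\psi_{t-1}}+O(\omega^{3/2})$ and divide by $e^{{\rm i}\nu}-1$. The choices $\psi_t=4\phi_t$ and $\psi_t=2\phi_t$ give \eqref{avg}.
\end{proof}

Formula \eqref{polar} describes parametric resonance. Polar variables of this kind are standard in the study of Schr\"odinger operators with decaying potentials (see \cite{KLS98}), and we borrow from that field the device of making the perturbation proportional to $\sin2\phi$.

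The formula also suggests the first threshold. A perturbation of size $\varepsilon$ can overcome the damping $O(\omega^2)$ when $\omega$ is a small multiple of $\varepsilon$. It then adds about $\varepsilon^2t$ to the logarithm of the amplitude in $t$ steps, which is large when $\varepsilon$ is much larger than $1/\sqrt t$. This heuristic leaves open whether bounded gains, collected at infinitely many frequencies, can accumulate. We show next that they cannot.

\section{Convergence with varying stepsizes}\label{sec:conv}

Throughout this section we make the following assumption.
\begin{enumerate}[{\bf {A}1.}]
\item $(\beta_t,\gamma_t,\tau_t)\to(\beta,\gamma,\tau)$, where $\beta>0$, $0<\gamma<2-\beta L/2$ and $\tau\ge\beta\|\M\|^2$.
\end{enumerate}
We call such limits \emph{admissible}. The bound on $\gamma$ is the usual one for relaxed forward-backward splitting \cite{CKCH23}, and it is implied by \eqref{pongrange}. We also fix a decomposition
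\begin{equation}\label{decomp}
  \theta_t:=\gamma_t\beta_t\tau_t=\hat\theta_t+\tilde\theta_t+\eta_t,\qquad
  \sum_t|\hat\theta_t-\hat\theta_{t-1}|<\infty,\qquad \sum_t\tilde\theta_t^2<\infty,\qquad \eta_t\to0 .
\end{equation}
One always exists, since we may take $\hat\theta_t=\gamma\beta\tau$ and $\tilde\theta_t=0$.

Fix $(\bar z,\bar y)\in\Omega$, and put $\bar x=\nabla h(\bar z)$ and $\bar u=\M\bar z-b$. As in \cite{Pong13}, we write $z_e^t=z^t-\bar z$, and likewise for $x$, $y$ and $u$. Split $y_e^t=v^t+w^t$ with $v^t\in{\rm Range}(\M)$ and $w^t\in\ker\M^*$, and define
\[
  d^t:=w^{t-1}-w^t,\qquad g_t^2:=\|r^t\|^2+\|x_e^t\|^2+\|d^t\|^2,\qquad \sigma_t:=\ip{u_e^t}{y_e^t},\qquad D_t:=g_t^2+g_{t-1}^2+\sigma_t .
\]
Monotonicity of $\partial P^*$ gives $\sigma_t\ge0$. Since $\M^*v^t=r^t-x_e^t$, we obtain from \eqref{opt} that, for large $t$,
\begin{equation}\label{resid}
  \|v^t\|\le Cg_t,\qquad {\rm dist}\big(0,\Phi(z^{t-1},y^t)\big)\le C\sqrt{D_t}.
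\end{equation}

The first lemma adapts the energy estimate in the proof of \cite[Theorem~1]{Pong13}.

\begin{lemma}\label{lem:energy}
There are $t_0$ and numbers $U_t$, $t\ge t_0$, such that
\begin{equation}\label{equiv}
  c\,(\|z_e^t\|^2+\|y_e^t\|^2+g_t^2)\le U_t\le C(\|z_e^t\|^2+\|y_e^t\|^2+g_t^2)
\end{equation}
and, for $t>t_0$,
\begin{equation}\label{energy}
  U_t+cD_t\le U_{t-1}+\min\big\{2|\eta_t|\,|\ip{d^t}{w^t}|,\ C\eta_t^2U_t\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\alpha_t=\gamma_t\beta_t$. From \eqref{opt} and $\M^*y_e^t=r^t-x_e^t$, we have
\[
  \sigma_t=\ip{z_e^{t-1}-\beta_tr^t}{r^t-x_e^t}+\ip{\T_t(y^{t-1}-y^t)}{y_e^t}.
\]
Multiply by $2\alpha_t$. Using $2\alpha_t\ip{z_e^{t-1}}{r^t}=\|z_e^{t-1}\|^2-\|z_e^t\|^2+\alpha_t^2\|r^t\|^2$ and the cocoercivity inequality $\ip{z_e^{t-1}}{x_e^t}\ge\|x_e^t\|^2/L$, we get
\begin{multline}\label{basic}
  \|z_e^t\|^2+2\alpha_t\sigma_t+\alpha_t\Big[\tfrac2L\|x_e^t\|^2-2\beta_t\ip{r^t}{x_e^t}+\beta_t(2-\gamma_t)\|r^t\|^2\Big]\\
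  \le\|z_e^{t-1}\|^2+2\alpha_t\ip{\T_t(y^{t-1}-y^t)}{y_e^t}.
\end{multline}
The quadratic form in brackets has a positive definite limit, because $\gamma<2-\beta L/2$.

The map $\alpha_t\T_t$ equals $\theta_t\I$ on $\ker\M^*$. It preserves ${\rm Range}(\M)$, where it converges to a positive semidefinite map $\cS$. By \eqref{resid}, the last term of \eqref{basic} is thus at most
\[
  \|v^{t-1}\|_\cS^2-\|v^t\|_\cS^2+o(1)(g_t^2+g_{t-1}^2)
  +\hat\theta_t\big(\|w^{t-1}\|^2-\|w^t\|^2-\|d^t\|^2\big)+2(\tilde\theta_t+\eta_t)\ip{d^t}{w^t}.
\]
Note that $\hat\theta_t\to\gamma\beta\tau>0$. Choose $c_0>0$ so that, for large $t$, we have $2\alpha_t\ge c_0$ and $\alpha_t[\,\cdots]+\hat\theta_t\|d^t\|^2\ge5c_0g_t^2$, where $[\,\cdots]$ is the bracket in \eqref{basic}. Since $w^t=w^{t-1}-d^t$, Young's inequality gives
\[
  2|\tilde\theta_t\ip{d^t}{w^t}|\le(c_0+o(1))g_t^2+c_0^{-1}\tilde\theta_t^2\|w^{t-1}\|^2 .
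\]
Hence $V_t:=\|z_e^t\|^2+\|v^t\|_\cS^2+\hat\theta_t\|w^t\|^2+2c_0g_t^2$ satisfies, for large $t$,
\[
  V_t+c_0D_t\le(1+\chi_t)V_{t-1}+2|\eta_t|\,|\ip{d^t}{w^t}|,\qquad \chi_t:=C\big(|\hat\theta_t-\hat\theta_{t-1}|+\tilde\theta_t^2\big).
\]
Take $t_0$ so large that these estimates hold from $t_0$ on and $\prod_{s>t_0}(1+\chi_s)\le2$. Then $U_t:=V_t/\prod_{t_0<s\le t}(1+\chi_s)$ satisfies \eqref{equiv} and the first bound in \eqref{energy}. The second bound follows, after halving $c$, from $2|\eta_t|\,|\ip{d^t}{w^t}|\le\frac c2D_t+C\eta_t^2U_t$.
\end{proof}

When $\eta_t=O(1/\sqrt t)$, the second bound in \eqref{energy} still allows $U_t$ to grow like a power of $t$. To use the first bound, we will show that $d^s$ is, on average, almost orthogonal to $w^t$ when $t$ is much larger than $s$. The matrix with entries $\ip{d^s}{w^t}$ is then almost triangular. Its rank is at most $\dim\ker\M^*$, so its diagonal can be large on only a few time scales. The next lemma makes this last step precise.

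\begin{lemma}\label{lem:rank}
Let $J$ be a finite set of positive integers, and let $(A_k,B_k)$, $k\in J$, be independent random pairs of vectors in $\R^n$. Suppose that $\E\|A_k\|^2\le1$, $\|B_k\|\le1$, and
\[
  \E|\ip{A_k}{B_l}|\le2^{-k/4}+2^{-(l-k)/4}\qquad\text{whenever }k<l.
\]
Then $\sum_{k\in J}\E|\ip{A_k}{B_k}|$ is bounded by a constant depending only on $n$.
\end{lemma}

\begin{proof}
Put $\kappa_k=\E|\ip{A_k}{B_k}|\le1$ and fix an integer $m\ge1$. Consider indices $k_0<\dots<k_n$ in $J$ with $k_0\ge m$ and with consecutive gaps at least $m$. The matrix $(\ip{A_{k_i}}{B_{k_j}})_{0\le i,j\le n}$ is singular, so
\[
  \prod_i|\ip{A_{k_i}}{B_{k_i}}|\le\sum_{\pi\ne{\rm id}}\prod_i|\ip{A_{k_i}}{B_{k_{\pi(i)}}}|,
\]
where $\pi$ runs over permutations. Each $\pi\ne{\rm id}$ has an index $i$ with $\pi(i)>i$, and its term is at most
\[
  |\ip{A_{k_i}}{B_{k_{\pi(i)}}}|^{1/2}\cdot\|A_{k_i}\|^{1/2}\prod_{j\ne i}\|A_{k_j}\| .
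\]
By the Cauchy--Schwarz inequality and independence, this has expectation at most $2\cdot2^{-m/8}$. Therefore
\[
  \prod_i\kappa_{k_i}\le\epsilon_m^{n+1},\qquad\text{where }\ \epsilon_m:=\big(2(n+1)!\,2^{-m/8}\big)^{1/(n+1)}.
\]
It follows that fewer than $(n+1)m$ indices satisfy $\kappa_k>\epsilon_m$: otherwise, taking every $m$th such index would contradict this bound. Arranging the $\kappa_k$ in decreasing order, we conclude that $\sum_k\kappa_k\le(n+1)(1+\sum_{m\ge1}\epsilon_m)<\infty$.
\end{proof}

\begin{proposition}\label{prop:growth}
There is $\epsilon_0\in(0,1]$, depending only on $\M$, $L$ and $(\beta,\gamma,\tau)$, such that the following hold.
\begin{enumerate}[{\rm (i)}]
\item If $\eta_t=O(1/\sqrt t)$, then $\sum_t|\eta_t|\,|\ip{d^t}{w^t}|<\infty$.
\item If $|\eta_t|\le\epsilon_0\sqrt{\log t/t}$ for all large $t$, then $\liminf_tD_t=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
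Let $I_k=\{t:2^k<t\le2^{k+1}\}$. Take $a_k$ to be a large constant in case (i), and $a_k=\epsilon_0\sqrt k$ in case (ii). The number $\epsilon_0$ is fixed below. In either case there is $k_0$, with $2^{k_0}\ge t_0$, such that
\[
  1\le a_k\le\epsilon_0\sqrt k,\qquad 1\le a_l/a_k\le\sqrt{1+l-k},\qquad |\eta_t|\le a_k2^{-k/2}
\]
for $l\ge k\ge k_0$ and $t\in I_k$. We may enlarge $k_0$ as needed. The constants $C$ below do not depend on $\epsilon_0$, $k_0$ or $\{a_k\}$. For $t\ge2^{k_0}$, put
\[
  R_t:=\max\Big\{1,\max_{2^{k_0}\le s\le t}\sqrt{U_s}\Big\},\qquad
  \kappa_k:=\frac{1}{a_k2^{k/2}}\sum_{t\in I_k}\frac{|\ip{d^t}{w^t}|}{R_t^2}.
\]

We start with estimates on a single block. The difference $R_t^2-R_{t-1}^2$ is at most the minimum in \eqref{energy}, which is at most $R_t^2/2$ when $k_0$ is large. Thus $\log(R_t/R_{t-1})$ is at most that minimum divided by $R_t^2$, and
\begin{equation}\label{blockgrowth}
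  \sum_{t\in I_k}\log\frac{R_t}{R_{t-1}}\le a_k^2\min\{2\kappa_k,C\}.
\end{equation}
Next, divide \eqref{energy} by $R_t^2$, use $U_{t-1}/R_t^2\le U_{t-1}/R_{t-1}^2$, and sum over $I_k$. This gives
\begin{equation}\label{blockdiss}
  \sum_{t\in I_k}\frac{D_t}{R_t^2}\le Ca_k^2 .
\end{equation}
Moreover,
\[
  \frac{d^s}{R_s}=\left(\frac{w^{s-1}}{R_{s-1}}-\frac{w^s}{R_s}\right)-\left(1-\frac{R_{s-1}}{R_s}\right)\frac{w^{s-1}}{R_{s-1}} .
\]
Since $\|w^s\|\le CR_s$ and $1-R_{s-1}/R_s\le\log(R_s/R_{s-1})$, it follows from \eqref{blockgrowth} that
\begin{equation}\label{blockmean}
  \Big\|\sum_{s\in I_k}\frac{d^s}{R_s}\Big\|\le Ca_k^2 .
\end{equation}

We now compare two different times. The convex function $\tilde P(u)=P(\bar u+u)-P(\bar u)-\ip{\bar y}u$ is nonnegative, vanishes at $0$, and has $y_e^t\in\partial\tilde P(u_e^t)$. Hence
\[
  \sigma_s\ge\tilde P(u_e^s)\ge\tilde P(u_e^t)+\ip{y_e^t}{u_e^s-u_e^t}\ge\ip{u_e^s}{y_e^t}-\sigma_t .
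\]
By \eqref{opt}, the projection of $u_e^s$ onto $\ker\M^*$ is $\tau_sd^s$, and $\|u_e^s\|\le CR_s$. Together with \eqref{resid}, this yields
\[
  \tau_s\ip{d^s}{w^t}=\ip{u_e^s}{y_e^t}-\ip{u_e^s}{v^t}\le\sigma_s+\sigma_t+CR_sg_t.
\]
For $2^{k_0}<s<t$, we therefore have
\begin{equation}\label{cross}
  \frac{\ip{d^s}{w^t}}{R_sR_t}\le C\left(\frac{\sigma_s}{R_s^2}+\frac{R_t}{R_s}\,\frac{\sigma_t}{R_t^2}+\frac{g_t}{R_t}\right).
\end{equation}

Pick $s_k\in I_k$ uniformly at random, independently for $k\ge k_0$, and set
\[
  A_k=\frac{2^{k/2}d^{s_k}}{a_kR_{s_k}},\qquad B_k=\frac{w^{s_k}}{R_{s_k}} .
\]
These vectors lie in $\ker\M^*$. We have $\E|\ip{A_k}{B_k}|=\kappa_k$ and $\|B_k\|\le C$, while \eqref{blockdiss} gives $\E\|A_k\|^2\le C$. Suppose that an index $l$ satisfies
\begin{equation}\label{boot}
  R_{2^{l+1}}\le2^{l/4}R_{2^{k_0}} ,
\end{equation}
and let $k_0\le k<l$. For a real random variable $\Xi$, we have $\E|\Xi|=2\E\Xi_+-\E\Xi$. We apply this to $\Xi=\ip{A_k}{B_l}$, bounding the positive part by \eqref{cross} and \eqref{blockdiss}, and the mean by \eqref{blockmean}. The result is
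\begin{equation}\label{triangular}
  \E|\ip{A_k}{B_l}|\le\frac{C2^{k/2}}{a_k}\left(\frac{a_k^2}{2^k}+\frac{2^{l/4}a_l^2}{2^l}+\frac{a_l}{2^{l/2}}\right)
  \le C\big(2^{-k/4}+2^{-(l-k)/4}\big).
\end{equation}

We prove \eqref{boot} for all $l\ge k_0$ by induction. Suppose that it holds for all indices from $k_0$ to $l-1$. After dividing the vectors by a constant, \eqref{triangular} and Lemma~\ref{lem:rank} give $\sum_{k_0\le k<l}\kappa_k\le C$. Use the first bound in \eqref{blockgrowth} for $k<l$ and the second for $k=l$. We obtain
\begin{equation}\label{totalgrowth}
  \log\big(R_{2^{l+1}}/R_{2^{k_0}}\big)\le C_1a_l^2\le C_1\epsilon_0^2\,l,
\end{equation}
where $C_1$ depends only on $\M$, $L$ and $(\beta,\gamma,\tau)$. Choosing $\epsilon_0$ with $C_1\epsilon_0^2\le\frac14\log2$ completes the induction. In particular, $\sum_{k\ge k_0}\kappa_k<\infty$.

In case (i), $a_k$ is constant, so $\{R_t\}$ is bounded by \eqref{totalgrowth}. The claim follows from $\sum_{t\in I_k}|\eta_t|\,|\ip{d^t}{w^t}|\le a_k^2\kappa_k\sup_tR_t^2$. In case (ii), \eqref{blockdiss} and \eqref{boot} give $\min_{t\in I_k}D_t\le Ck2^{-k/2}R_{2^{k_0}}^2\to0$.
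\end{proof}

We can now prove the two convergence theorems.

\begin{theorem}\label{thm:all}
Suppose that {\bf A1} holds. Suppose further that $\M$ is surjective, or that \eqref{decomp} holds with $\eta_t=O(1/\sqrt t)$. Then $\{(z^t,y^t)\}$ converges to a point of $\Omega$.
\end{theorem}

\begin{proof}
For every reference point $(\bar z,\bar y)\in\Omega$, we have $\sum_t|\eta_t|\,|\ip{d^t}{w^t}|<\infty$. Indeed, $w^t=0$ if $\M$ is surjective, and Proposition~\ref{prop:growth}(i) applies otherwise. By \eqref{energy}, $\{U_t\}$ converges and $D_t\to0$. Thus the iterates are bounded, $z^t-z^{t-1}\to0$, and by \eqref{resid} every cluster point lies in $\Omega$. Take a cluster point as the reference point. Then $U_t\to0$ along a subsequence, hence along the whole sequence, and \eqref{equiv} finishes the proof.
\end{proof}

\begin{theorem}\label{thm:unique}
Suppose that {\bf A1} holds and that $\Omega=\{(\bar z,\bar y)\}$. If \eqref{decomp} holds with $|\eta_t|\le\epsilon_0\sqrt{\log t/t}$ for all large $t$, where $\epsilon_0$ is as in Proposition~\ref{prop:growth}, then $(z^t,y^t)\to(\bar z,\bar y)$.
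\end{theorem}

\begin{proof}
Write $\bar X=(\bar z,\bar y)$. We first recall a standard fact: if $f_i\in\Phi(X_i)$ and $f_i\to0$, then $X_i\to\bar X$. Suppose instead that $\|X_i-\bar X\|\ge\epsilon>0$ along a subsequence. Let $X_i'=\bar X+\lambda_i(X_i-\bar X)$, where $\lambda_i=\epsilon/\|X_i-\bar X\|$. For any $f\in\Phi(X)$, monotonicity gives
\[
  \ip f{X-X_i'}=(1-\lambda_i)\ip f{X-\bar X}+\lambda_i\ip f{X-X_i}\ge\lambda_i\ip{f_i}{X-X_i}\to0 .
\]
By maximality, any cluster point of $\{X_i'\}$ is a zero of $\Phi$. It has distance $\epsilon$ from $\bar X$, a contradiction.

Now fix $\epsilon>0$. By this fact, \eqref{resid} and \eqref{equiv}, there is $\delta>0$ such that $U_t>\epsilon$ implies $D_t\ge\delta$ for large $t$. By Proposition~\ref{prop:growth}(ii), $U_t\le\epsilon$ infinitely often. Suppose that $U_{t-1}\le\epsilon<U_t$ for some large $t$. Then \eqref{energy} gives first $U_t\le2\epsilon$ and then $c\delta\le2C\eta_t^2\epsilon$, which is impossible because $\eta_t\to0$. Hence $U_t\le\epsilon$ for all large $t$.
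\end{proof}

\section{Sharpness of the two thresholds}\label{sec:sharp}

Both examples are of the form \eqref{special}. If $\{(z^t,y^t)\}$ satisfies \eqref{specialstep} for $P$ and stepsizes $\beta_t$, then $\{(z^t,y^t/\beta)\}$ satisfies it for $P/\beta$ and stepsizes $\beta\beta_t$. It therefore suffices to prove the two theorems below for the limit $\beta=1$. In each proof, $\Lambda$ is a large absolute constant, and all frequencies $\omega$ are small in terms of $\Lambda$.

\subsection{Bounded iterates that do not converge}

In the first example, the stepsizes sustain a small oscillation around a segment. The oscillation carries the iterates from one end of the segment to the other. A much smaller and slower oscillation then carries them back, and so on.

\begin{theorem}\label{thm:helix}
Let $\beta>0$. Let $\{\delta_t\}$ be positive and nonincreasing with $\limsup_t\sqrt t\,\delta_t=\infty$, and let $\{\Gamma_t\}$ be positive with $\Gamma_t\to\infty$. Then there are an instance of the form \eqref{special} with $\Z=\R^2$, $\Y=\R^3$ and $P$ finite everywhere, an initial point, and positive stepsizes $\beta_t\to\beta$ with
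\[
  |\beta_t-\beta|\le\delta_t,\qquad \sum_{s=1}^t|\beta_{s+1}-\beta_s|\le\Gamma_t\qquad\text{for all }t\ge1,
\]
such that $\{(z^t,y^t)\}$ is bounded and $\{z^t\}$ does not converge.
\end{theorem}

\begin{proof}
We use \eqref{saddle} with $X=(z_1,z_2,w)$ and $X^0=(1,0,0)$. Write $\zeta_t=z_1^t+{\rm i}w^t$, let $\phi_t$ be its argument, and put
\[
  Q(\rho):=\{X:\ |z_1|<\rho,\ |w|<\rho,\ |z_2|<2\}.
\]
All stepsizes will lie in $[\frac12,2]$, so each step \eqref{saddle} is a $2$-Lipschitz map.

We need one continuity property. Let $H$ be finite and convex-concave, let $X^t$ be the step for $K$ from $X^{t-1}$, and let $p\in G_H(X^t)$. Then $X^t$ is also the step for $K+H$ from $X^{t-1}+\cD_tp$. Consequently, for fixed stepsizes, the change in any finite initial segment of the iterates tends to zero as $H\to0$ locally uniformly.

\emph{The induction.} We construct convex-concave functions $K_j$, numbers $\rho_j\in(0,1]$, times $t_j$, and the stepsizes up to $t_j$, with the following properties:
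\begin{enumerate}[(a)]
\item $K_j$ vanishes on $Q(\rho_j)$. As a function of $z_2$, it is nondecreasing on $[1,\infty)$ and nonincreasing on $(-\infty,-1]$.
\item The iterates for $K_j$ satisfy $\rho_j\le|\zeta_{t_j}|\le1$ and, if $j\ge1$, $z_2^{t_j}=(-1)^j$.
\end{enumerate}
Property (a) forces $|z_2^t|\le1$ for all $t$. Indeed, $z_2^t>1$ would imply $z_2^{t-1}\ge z_2^t$, and similarly on the other side. We start with $K_0=-(|w|-1)_+^2$, $\rho_0=1$ and $t_0=0$.

At stage $j\ge1$, put $\rho=\rho_{j-1}$ and $\xi=(-1)^j$. For a small $\omega>0$, to be chosen later, put $\varrho=\omega\rho$ and let $[s]$ be the projection of $s$ onto $[-\varrho,\varrho]$. Define $K_j=K_{j-1}+H_j$, where
\[
\begin{aligned}
  H_j={}&\omega z_1w+\omega\Big(\varrho(|z_1|-\varrho)_+-[z_1][w]-\varrho(|w|-\varrho)_+\Big)\\
  &+\omega^2\rho\Big(|z_1|+\frac\rho{100}\big(|z_2-\xi|-4\big)\Big)_+ .
\end{aligned}
\]
For $|a|\le\varrho$, the function $s\mapsto\varrho(|s|-\varrho)_++a[s]$ has slopes $-\varrho$, $a$, $\varrho$, so it is convex and $\varrho$-Lipschitz. Hence $H_j$ is convex-concave, and $H_j-\omega z_1w$ is $2\omega^2\rho$-Lipschitz in $z_1$ and $\omega^2\rho$-Lipschitz in $w$. If $\omega\le1/100$, then $H_j$ vanishes on $Q(\varrho)$, so (a) holds with $\rho_j=\varrho$.

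We take $\omega\le2^{-j}$ so small that $|H_j|\le2^{-j}(1+\|z\|)(1+|w|)$, and that adding $H_j$ moves each iterate up to time $t_{j-1}$ by at most $2^{-j}\rho$. For the new iterates we then have $|\zeta_{t_{j-1}}|\ge\rho/2$ and $\|X^{t_{j-1}}\|\le2$. We continue them in two phases.

\emph{Phase 1.} Use $\beta_t=1$ until the first time $t'$ with $|\zeta_{t'}|\le\rho/4$. In this phase $X^{t-1}-X^t\in G_{K_j}(X^t)$. Since $0\in G_{K_j}(0)$, we have
\begin{equation}\label{fejer}
  \|X^t\|^2+\|X^t-X^{t-1}\|^2\le\|X^{t-1}\|^2 .
\end{equation}
Suppose that $|\zeta_t|>\rho/4$. Let $X'$ have the same $z_2$ as $X^t$, and let its other two coordinates be $\zeta'={\rm i}(\rho/2)\zeta_t/|\zeta_t|$. Then $X'\in Q(\rho)$, where $K_j=H_j$. So for any $p\in G_{K_j}(X')$, the $(z_1,w)$-part of $p$ is within $3\omega^2\rho$ of $-{\rm i}\omega\zeta'=\omega(\rho/2)\zeta_t/|\zeta_t|$. Monotonicity and $\|X^t-X'\|\le3|\zeta_t|$ give
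\[
  \|X^{t-1}-X^t\|\ge\frac{\ip p{X^t-X'}}{\|X^t-X'\|}\ge\frac{\omega\rho}6-3\omega^2\rho\ge\frac{\omega\rho}{10}.
\]
By \eqref{fejer}, the phase ends after at most $400/(\omega\rho)^2+1$ steps. Its last step ends in $Q(\rho)$, so it changes $\zeta$ by at most $\omega\rho/4+3\omega^2\rho$. Hence $|\zeta_{t'}|\in[\rho/5,\rho/4]$.

\emph{Phase 2.} Put $\lambda_t=\log|\zeta_t/\zeta_{t'}|$. For the next $N=\lceil4800/(\omega\rho)^2\rceil$ steps, use
\[
  \beta_t=1+\Lambda\omega\lambda_{t-1}\sin2\phi_{t-1},
\]
and set $t_j=t'+N$. We first generate these steps with $H_j$ in place of $K_j$. As long as $|\lambda_{t-1}|\le\frac12$, we have $|\zeta_{t-1}|\in[\rho/10,\rho/2]$, so Lemma~\ref{lem:osc} applies and gives
\[
  \lambda_t=\big(1-\Lambda\omega^2\sin^22\phi_{t-1}\big)\lambda_{t-1}+O(\omega^2).
\]
By \eqref{avg}, a product of $k$ consecutive factors $1-\Lambda\omega^2\sin^22\phi_s$ is at most $2e^{-\Lambda\omega^2k/3}$. Since $\lambda_{t'}=0$, it follows that
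\[
  |\lambda_t|\le C\omega^2\sum_{k\ge0}e^{-\Lambda\omega^2k/3}\le\frac C\Lambda\le\frac12
\]
when $\Lambda$ is large. Thus $|\zeta_t|\in[\rho/10,\rho/2]$ throughout the phase. The points stay in $Q(\rho)$, so they are also the iterates for $K_j$.

By \eqref{avg}, $\sum\cos^2\phi_t\ge N/3$ over this phase. Hence at least $N/12$ steps end with $\cos^2\phi_t\ge\frac14$, and so with $|z_1^t|\ge\rho/20$. At such a point the last term of $H_j$ is positive. The step therefore either reaches $z_2^t=\xi$ or reduces $|z_2-\xi|$ by $\beta_t\omega^2\rho^2/100\ge\omega^2\rho^2/200$. No step of this phase increases $|z_2-\xi|$. Since $(N/12)\,\omega^2\rho^2/200\ge2$, we get $z_2^{t_j}=\xi$. This proves (b).

\emph{The choice of $\omega$.} The stage lasts at most $6000/(\omega\rho)^2$ steps. By hypothesis, there are arbitrarily large integers $T\ge2t_{j-1}$ with $\sqrt T\delta_T\ge200\Lambda/\rho$. For such a $T$, take $\omega=200/(\rho\sqrt T)$. Then $t_j\le T$, and throughout the stage
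\[
  |\beta_t-1|\le\Lambda\omega\le\delta_T\le\delta_t.
\]
Phase~2 begins with stepsize $1$, its consecutive stepsizes differ by $O(\omega^2)$, and the return to $1$ at the start of the next stage is a change of at most $\Lambda\omega$. So the stage contributes at most $C\min\{\omega^2t,\rho^{-2}\}+\Lambda\omega$ to the variation up to time $t$. Because $\Gamma_t$ is positive and tends to infinity, this is at most $2^{-j}\Gamma_t$ for all $t$, once $T$ is large enough.

\emph{The limit.} The functions $K_j$ converge locally uniformly to a convex-concave function $K$ with $0\in G_K(0)$. Since $K\le K_0+(1+\|z\|)(1+|w|)$, the function $P$ in \eqref{PfromK} is finite everywhere, and $0\in\partial P(0)$. Thus \eqref{CQ} holds and $z=0$ is optimal. By the continuity property, the iterates for $K$ differ from those for $K_j$, up to time $t_j$, by at most $\sum_{i>j}2^{-i}\le\frac12$. The iterates for $K_j$ have norm at most $2$ during stage $j$. So $\{X^t\}$ is bounded, and by \eqref{specialstep} so is $\{y^t\}$. Finally, $|z_2^{t_j}-(-1)^j|\le\frac12$ for all $j\ge1$, so $\{z^t\}$ does not converge.
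\end{proof}

Theorems~\ref{thm:all} and \ref{thm:helix} together give an exact criterion.

\begin{corollary}\label{cor:iff}
Fix $L>0$, $\beta\in(0,2/L)$ and a positive nonincreasing sequence $\{\delta_t\}$. Consider the PPG algorithm with $\gamma_t=1$ and $\tau_t=\beta_t\|\M\|^2$. The sequence $\{z^t\}$ converges for every instance of \eqref{prob}, every initial point and all positive stepsizes with $|\beta_t-\beta|\le\delta_t$ if and only if $\delta_t=O(1/\sqrt t)$.
\end{corollary}

\subsection{Unbounded iterates with a unique solution}

In the second example, two oscillators take turns at being amplified. While one is very large, we lower the frequency of the other. For this to be consistent with a convex function $P$, the ratio of their amplitudes is made as large as a power of $1/\omega$. Building up that ratio takes about $\omega^{-2}\log(1/\omega)$ steps, which accounts for the logarithm in the threshold.

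\begin{theorem}\label{thm:relay}
Let $\beta>0$. There are an instance of the form \eqref{special} with $\Z=\R^2$, $\Y=\R^4$ and $\Omega=\{(0,0)\}$, an initial point, and positive stepsizes with
\[
  \beta_t-\beta=O\big(\sqrt{\log t/t}\,\big),
\]
such that $\|(z^t,y^t)\|\to\infty$ and $\{z^t\}$ is unbounded.
\end{theorem}

\begin{proof}
We construct the iterates first and the function $P$ afterwards. Regard $(z,w)\in\R^2\times\R^2$ as two \emph{planes}, with coordinates $(z_1,w_1)$ and $(z_2,w_2)$. Put $\omega_m=2^{-m}$ and $\ell_m=2^{10m^2}$. We say that a plane is in \emph{mode} $m$ at time $t$ if its coordinates obey the first two equations of \eqref{specialstep} with
\begin{equation}\label{mode}
  v^t=\omega_mw^t+\omega_m^2z^t,\qquad q^t=-\omega_mz^t+\omega_m^2w^t .
\end{equation}
Given the modes and the stepsizes, these linear equations determine the next point, and Lemma~\ref{lem:osc} applies to each plane. The \emph{amplitude} of a plane is the modulus of its coordinate $z+{\rm i}w$.

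\emph{The iterates.} Time is divided into epochs $m=m_0,m_0+1,\dots$, where $m_0$ is large in terms of $\Lambda$. In epoch $m$, one plane is \emph{active} and is in mode $m$. The other is \emph{passive}: it is in mode $m-1$ before a switching time $s_m$, chosen below, and in mode $m+1$ from $s_m$ on. The planes exchange roles after each epoch. Writing $\omega=\omega_m$, and $\phi_t$ for the argument of the active plane, we use
\[
  \beta_t=1-\Lambda\omega\sin2\phi_{t-1}.
\]
The epoch ends when the active amplitude first reaches or exceeds $\ell_m$. At time $0$, the active plane has amplitude $\ell_{m_0-2}$ and mode $m_0$, and the passive plane has amplitude $\ell_{m_0-1}$ and mode $m_0-1$.

We show by induction that epoch $m$ starts with active amplitude in $[2^{-m}\ell_{m-2},2^m\ell_{m-2}]$ and passive amplitude in $[\ell_{m-1},2\ell_{m-1}]$. By \eqref{polar}, each step changes the logarithm of the active amplitude by
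\begin{equation}\label{active}
  \Lambda\omega^2\sin^22\phi_{t-1}+O(\omega^2).
\end{equation}
By \eqref{avg}, $N$ steps increase it by at least $\Lambda\omega^2N/3-1$, provided that $\Lambda$ is large. The required increase is at most $41m\log2\le29m$. So the epoch ends, with active amplitude at most $2\ell_m$, after $N_m$ steps, where
\begin{equation}\label{length}
  N_m\le\frac{100m}{\Lambda\omega^2}.
\end{equation}

The passive plane has frequency $\omega'\in\{2\omega,\omega/2\}$. If $\phi'_t$ is its argument, then each step changes the logarithm of its amplitude by
\[
  \tfrac12\Lambda\omega\omega'\big(\cos(2\phi_{t-1}-2\phi'_{t-1})-\cos(2\phi_{t-1}+2\phi'_{t-1})\big)+O(\omega^2).
\]
Apply Lemma~\ref{lem:osc}(ii) separately before and after $s_m$. Whatever $s_m$ is, the total change at any time in the epoch has absolute value at most
\[
  C\Lambda\omega^2\big(\omega^{-1}+N_m\sqrt\omega\big)+CN_m\omega^2\le C\big(\Lambda\omega+m\sqrt\omega+m/\Lambda\big)\le(m-1)\log2 .
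\]
Thus, throughout epoch $m$,
\begin{equation}\label{passive}
  2^{-m}\ell_{m-1}\le\text{passive amplitude}\le\bar\ell_m:=2^m\ell_{m-1}.
\end{equation}
This completes the induction. It also shows that both amplitudes are at most $\bar\ell_m$ before epoch $m$.

\emph{The switching times.} During an epoch, the active plane evolves independently of the passive one. Let $C_2\ge1$ be an absolute constant such that the error in \eqref{active} is at most $C_2\omega^2$. Choose
\[
  \varrho_m\in[2^{5m}\bar\ell_m,\ 2^{6m}\bar\ell_m]
\]
so that $\log\varrho_m$ is at distance more than $C_2\omega^2$ from the logarithm of every active amplitude in epoch $m$. This is possible for large $\Lambda$: the available interval for $\log\varrho_m$ has length $m\log2$, and by \eqref{length} the excluded set has measure at most $Cm/\Lambda$.

The active amplitude starts below $\varrho_m$ and ends above it. By \eqref{active}, it cannot cross this level downwards. Let $s_m$ be the time at which it crosses. In the next epoch, the same plane has amplitude at least $2^{-m-1}\ell_m\ge\varrho_m$, by \eqref{passive}. So the plane that is active in epoch $m$ satisfies
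\begin{equation}\label{gap}
  \text{amplitude}\le e^{-\omega^2}\varrho_m\ \text{ for }t<s_m,\qquad
  \text{amplitude}\ge\varrho_m\ \text{ for }s_m\le t<s_{m+1}.
\end{equation}

\emph{The function $P$.} A \emph{state} is a point $(z,w)$ together with a mode for each plane. We use all the iterates, and also all points with both amplitudes at most $1$. The latter are given the initial modes and are counted as occurring at time $0$. For a state $i$, define $v$ and $q$ by \eqref{mode}, and put
\[
  u_i=(z,q),\qquad y_i=(v,w),\qquad p_i=\tfrac12\ip{u_i}{y_i}.
\]
We claim that, for all states $i$ and $j$,
\begin{equation}\label{interp}
  p_i+p_j-\ip{u_i}{y_j}\ge0 .
\end{equation}
The left-hand side is a sum of two contributions, one from each plane. Suppose that a plane has coordinates $\zeta=z+{\rm i}w$ and mode $k$ in state $i$, and coordinates $\zeta'=z'+{\rm i}w'$ and mode $k'$ in state $j$. Its contribution is
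\[
  \tfrac12\omega_k^2|\zeta|^2+\tfrac12\omega_{k'}^2|\zeta'|^2+(\omega_k-\omega_{k'})zw'-\omega_{k'}^2zz'-\omega_k^2ww' .
\]
This equals $\frac12\omega_k^2|\zeta-\zeta'|^2$ if $k=k'$, and it is always at least
\begin{equation}\label{crude}
  \tfrac12\omega_k^2|\zeta|^2+\tfrac12\omega_{k'}^2|\zeta'|^2-|\zeta||\zeta'| .
\end{equation}
Both of these expressions are symmetric in the two states, so we may assume that $i$ occurs no later than $j$. If no switch occurs between them, then \eqref{interp} is clear. Otherwise, let $s_m$ be the last switching time that is later than $i$ and not later than $j$, and put $\omega=\omega_m$.

The passive plane of epoch $m$ has amplitude at most $\bar\ell_m$ in state $i$, and has mode $m+1$ in state $j$. Minimizing \eqref{crude} over $|\zeta'|$ shows that its contribution is at least $-2\bar\ell_m^2/\omega^2$.

The active plane of epoch $m$ has mode $m$ in state $j$. If it also has mode $m$ in state $i$, then by \eqref{gap} its contribution is at least
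\[
  \tfrac12\omega^2\varrho_m^2\big(1-e^{-\omega^2}\big)^2\ge\omega^6\varrho_m^2/8 .
\]
If not, then state $i$ occurs before epoch $m$, so $|\zeta|\le\bar\ell_m$. Since $|\zeta'|\ge\varrho_m\ge4\bar\ell_m/\omega^2$, the bound \eqref{crude} is then at least $\omega^2\varrho_m^2/4\ge\omega^6\varrho_m^2/8$. Finally, $\varrho_m\ge\omega^{-5}\bar\ell_m$ gives $\omega^6\varrho_m^2/8\ge2\bar\ell_m^2/\omega^2$. This proves \eqref{interp}.

Following the usual interpolation argument for convex functions (compare \cite[Theorem~24.8]{Roc70}), define
\[
  P(u):=\sup_j\,\{\ip{u}{y_j}-p_j\}.
\]
By \eqref{interp}, $P(u_i)=p_i$ and $y_i\in\partial P(u_i)$ for every state $i$. Hence $P$ is proper, closed and convex, and our sequence satisfies \eqref{specialstep}.

\emph{The remaining properties.} The vectors $u_i$ of the states with amplitudes at most $1$ fill a neighborhood of $0$, so \eqref{CQ} holds. The state at the origin gives $(0,0)\in\Omega$. Any point of $\Omega$ has the form $(z^*,(0,w^*))$ with $(0,w^*)\in\partial P(z^*,0)$. For small $\lambda\in(0,1)$, the point $\lambda(z^*,w^*)$ with the initial modes is a state $i$. Monotonicity gives
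\[
  0\le\ip{u_i-(z^*,0)}{y_i-(0,w^*)}=2(1-\lambda^{-1})p_i .
\]
Since $p_i>0$ for every nonzero state, we get $(z^*,w^*)=0$. Thus $\Omega=\{(0,0)\}$.

By \eqref{length}, epoch $m$ ends no later than time $m4^m$, provided that $\Lambda$ is large. The function $\log t/t$ decreases for $t\ge3$, so every $t\ge3$ in epoch $m$ satisfies $\log t/t\ge4^{-m}$. Hence
\[
  |\beta_t-1|\le\Lambda2^{-m}\le\Lambda\sqrt{\log t/t}.
\]
By \eqref{passive}, $\|(z^t,y^t)\|\to\infty$. By \eqref{active}, each epoch lasts at least $1/(C\Lambda\omega^2)$ steps. In that time the passive plane makes a full turn, in angular increments $O(\omega)$. Therefore $\{z^t\}$ is unbounded.
\end{proof}

\paragraph{Relationship with the algorithm in \cite{CP11}.}
When $h=0$ and $\gamma_t=1$, the dual update for $t\ge2$ can be written as
\[
  y^t={\rm prox}_{\tau_t^{-1}P^*}\big(y^{t-1}+\tau_t^{-1}(\M\tilde z^{t-1}-b)\big),\qquad
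  \tilde z^{t-1}=z^{t-1}+\frac{\beta_t}{\beta_{t-1}}(z^{t-1}-z^{t-2}).
\]
This is the primal-dual algorithm of Chambolle and Pock, with a zero primal term and with extrapolation factor $\beta_t/\beta_{t-1}$. Both counterexamples therefore apply to that iteration as well.

\paragraph{Relationship with other limitations on the stepsizes.}
For constant parameters and $\gamma=1$, the condition on $\tau$ can be relaxed by a factor of $4/3$, and that factor is optimal \cite{LY17}. Our examples are of a different kind. When $\beta\in(0,2/L)$ and $L$ is taken small enough, each of their parameter triples satisfies \eqref{pongrange}, so freezing the parameters at any iteration would give convergence by \cite[Theorem~3]{Pong13}. Adding ever weaker terms to move an orbit infinitely often, as in Theorem~\ref{thm:helix}, is in the spirit of Baillon's example \cite{Bai78}. That example concerns a gradient flow in an infinite dimensional space, whereas here the dimension is fixed and the stepsizes cause the failure.

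\section{Concluding remarks}\label{sec:end}

In finite dimensions, the PPG algorithm tolerates deviations of order $1/\sqrt t$ from admissible constant stepsizes on all instances of \eqref{prob}, and no larger nonincreasing bound is tolerated. For instances with a unique primal-dual solution, the critical order is $\sqrt{\log t/t}$. If $\M$ is surjective, convergence of the parameters to admissible limits is enough.

We have not determined the best constant $\epsilon_0$ in Theorem~\ref{thm:unique}, nor characterized the individual stepsize sequences that converge on every instance. The functions $P$ in our examples are built in infinitely many stages, so the thresholds may be larger for special classes such as polyhedral functions. Finally, the bound in Lemma~\ref{lem:rank} depends on $\dim\ker\M^*$, and we do not know whether Theorem~\ref{thm:all} holds, with weak convergence, in infinite dimensions.

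\end{document}
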